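\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\Pk}{\mathbb{P}_k^d}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The $n$-widths of Shallow Neural Networks below $L^2$:\\ Fixed Bases Beat the Classical Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The advantage of shallow neural networks over fixed bases is measured by the Kolmogorov $n$-widths of their variation spaces, which are known in $L^2$. In this article we show that the $L^2$ picture fails in $L^p$ for every $p<2$. First, the bound $n^{-(pk+1)/(pd)}$ of Siegel and Xu for ReLU$^k$ networks can be improved by a power of $n$ for all $k\geq0$, $d\geq2$ and $1\leq p<2$. We determine the order of the gain in the exponent, and we determine the exponent up to an error which vanishes as $k/d\to\infty$. In this limit a fixed basis attains in $L^1$ the exponent of the networks themselves, whereas in $L^2$ it always loses a factor $\sqrt n$. Next, we construct one linear space of dimension $(d/\epsilon)^{O(\sqrt{d\log d})}$ which, for every probability distribution, approximates every function in the Barron unit ball to within $\epsilon$ with probability $1-\epsilon$. For approximation in the mean or the mean square, the exponent must be of order $d$.
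\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
A shallow neural network is a linear combination of ridge functions which are chosen to suit the target function. The basic argument for using such networks is that no basis chosen in advance can compete with them. We study how this conclusion depends on the way the error is measured.

Let $\Omega\subset\mathbb{R}^d$, $d\geq2$, be a bounded domain. Write $\sigma_k(t)=\max(0,t)^k$, where $\sigma_0$ is the Heaviside function. Following \cite{SX}, we consider the dictionary of neurons
\begin{equation}
 \Pk=\{\sigma_k(\omega\cdot x+b):~\omega\in S^{d-1},~b\in[c_1,c_2]\},
\end{equation}
where $-c_1$ and $c_2$ exceed $\sup_{x\in\Omega}|x|$. The closed symmetric convex hull $B_1(\mathbb{D})$ of a dictionary $\mathbb{D}$ is the unit ball of its variation space. For $\mathbb{P}_1^d$ this space is also called the Barron space. The error of the best fixed basis on a set $A$ is the Kolmogorov $n$-width
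\begin{equation}
 d_n(A)_X=\inf_{\dim V\leq n}\ \sup_{f\in A}\ \inf_{v\in V}\|f-v\|_X .
\end{equation}
Here $v$ need not depend linearly on $f$. In a normed space, convexity gives $d_n(B_1(\mathbb{D}))=d_n(\mathbb{D})$.

We write $\ex(t)=e^{2\pi\iu t}$ and $\mathbb{T}=\mathbb{R}/\mathbb{Z}$. In upper bounds we use complex subspaces, since taking real parts at most doubles the dimension. The letter $C$ denotes absolute constants. The constants implied by $\lesssim$ may depend on all fixed parameters, but not on $n$ or on the frequency scale.

\subsection{Prior Results}
Barron \cite{Barron} proved that networks with $n$ neurons approximate his class at the rate $n^{-1/2}$ in $L^2$, while its $n$-widths are at least of order $n^{-1/d}$. For the variation spaces, Siegel and Xu \cite{SX}, building on work of Makovoz \cite{Makovoz}, made this comparison sharp:
\begin{equation}\label{l2}
 d_n(B_1(\Pk))_{L^2(\Omega)}\eqsim n^{-\frac{2k+1}{2d}},\qquad\text{while networks attain the rate }\ n^{-\frac12-\frac{2k+1}{2d}}.
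\end{equation}
Thus adapting the neurons gains exactly a factor $\sqrt n$, whatever $k$ and $d$ are. Related lower bounds for kernel and random feature methods appear in \cite{KMS,WuLong,YS}. All of these rest on orthogonality.

Siegel and Xu asked for the entropy and the widths when $p\neq2$. They proved that
\begin{equation}\label{classical}
 d_n(B_1(\Pk))_{L^p(\Omega)}\lesssim n^{-\alpha_0},\qquad \alpha_0:=\frac{pk+1}{pd},
\end{equation}
using a space spanned by neurons. This is also the rate given by piecewise polynomials on a uniform mesh. Since then, uniform approximation rates \cite{Siegel} and the Gelfand widths for $k=1$ in $L^2$ \cite{Winckelman} have been found. The embedding of $H^{(d+2k+1)/2}$ into the variation space \cite{MSX} and the classical entropy bounds for Sobolev balls \cite{BS} show that the network rate in \eqref{l2} is the order of the metric entropy for all $1\leq p\leq2$. To our knowledge, \eqref{classical} has remained the best upper bound on the Kolmogorov widths for $p<2$.

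Our methods come from a different line of work. Alman and Williams \cite{AW} discovered that a few changes greatly reduce the rank of the Walsh--Hadamard matrix. This failure of rigidity was extended to Fourier matrices by Dvir and Liu \cite{DL}, and to Kronecker products in \cite{Alman,Kivva}. Malykhin \cite{Mal1,Mal2} connected it with widths. He showed that the Walsh system in $L^p$, $p<2$, and the trigonometric system in measure, are close to spaces of low dimension. The trigonometric system in $L^p$, $1\leq p<2$, was recently treated by Sinai \cite{Sinai}, and then by Malykhin \cite{Mal3} with a power saving in both the dimension and the error.

\subsection{Main Results}
Our first result is that \eqref{classical} is never sharp when $p<2$. Put
\begin{equation}\label{alpha1}
 \alpha_1:=\frac{2k+1}{2d}+\frac1p-\frac12=\alpha_0+\Big(1-\frac1d\Big)\Big(\frac1p-\frac12\Big).
\end{equation}
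Theorems \ref{upper} and \ref{lower} show that for all $k\geq0$, $d\geq2$ and $1\leq p<2$,
\begin{equation}\label{main1}
 n^{-\min\left\{\alpha_1,\frac{2(k+1)}{d}\right\}}\lesssim d_n(B_1(\Pk))_{L^p(\Omega)}\lesssim n^{-\alpha_0-c_p\min\left\{1,\frac{k+1}{d}\right\}},
\end{equation}
where $c_p>0$ depends only on $p$. The gain over $\alpha_0$ therefore has the exact order $\min\{1,(k+1)/d\}$. For $k\geq2d$ we prove moreover that
\begin{equation}\label{main2}
 n^{-\alpha_1}\lesssim d_n(B_1(\Pk))_{L^p(\Omega)}\lesssim n^{-\alpha_1+C\frac dk\log\frac kd}.
\end{equation}
So as $k/d\to\infty$, the exponent by which networks beat the best fixed basis tends to $1-1/p$. In $L^1$ it tends to zero. The bases which achieve this are unusual ones: spans of $n$ neurons with polynomially bounded coefficients cannot improve on $\alpha_0$ (Proposition \ref{neurons}).

Our second result concerns the curse of dimensionality. On $[0,1]^d$ consider the dictionary
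\begin{equation}
 \mathbb{L}^d=\{\phi(\omega\cdot x):~\omega\in S^{d-1},~|\phi|\leq1,~\mathrm{Lip}(\phi)\leq1\},
\end{equation}
and take the closure in $B_1(\mathbb{L}^d)$ in the uniform norm. This set contains the unit ball of Barron's spectral class. It also contains $(3\sqrt d)^{-1}B_1(\mathbb{P}_1^d)$ when $-c_1=c_2=2\sqrt d$. In Theorem \ref{measure} we construct a single space $V$ with
\begin{equation}\label{main3}
 \dim V\leq(d/\epsilon)^{C\sqrt{d\log d}}
\end{equation}
such that, for every probability measure $\mu$ and every $f\in B_1(\mathbb{L}^d)$, some $v\in V$ satisfies $\mu(|f-v|>\epsilon)\leq\epsilon$. In $L^p(\mu)$, $0<p\leq1$, the exponent is $C\max\{pd,\sqrt{d\log d}\}$. By contrast, an error $\epsilon$ in $L^1([0,1]^d)$, and hence in $L^2$, requires
\begin{equation}\label{main4}
 \dim V\geq\tfrac18\big\lfloor(16\pi\sqrt d\,\epsilon)^{-1}\big\rfloor^{d/2}.
\end{equation}
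For $\epsilon=1/d$ the dimension \eqref{main3} is subexponential in $d$, while \eqref{main4} is superexponential.

We do not determine the exact exponent in \eqref{main1} for fixed $k$ and $d$, and we have no lower bound matching \eqref{main3}.

Section \ref{sec-fourier} splits the Fourier kernel into a part of low rank and a concentrated remainder. Section \ref{sec-upper} contains the upper bounds, and Section \ref{sec-lower} the lower bounds.

\section{Low Rank Corrections of the Fourier Kernel}\label{sec-fourier}
Set
\begin{equation}
 \psi(\eta)=144\sqrt{\eta\log(e/\eta)},\qquad\psi(0)=0 .
\end{equation}
This function is continuous and increasing on $[0,1]$.

\begin{theorem}\label{kernel}
Let $d\geq1$ and $0<\eta\leq1$. For every integer $N\geq1$, with $M=N^d$, there is a decomposition
\begin{equation}
 \ex(\nu\cdot x)=\sum_{i=1}^n a_i(\nu)u_i(x)+S(\nu,x),\qquad \nu\in\mathbb{Z}^d,~|\nu|_\infty\leq N,~x\in\mathbb{T}^d,
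\end{equation}
in which $n\lesssim M^{1-\eta}$, the $u_i$ are trigonometric polynomials, and
\begin{equation}\label{twosided}
 \max_\nu\int_{\mathbb{T}^d}|S(\nu,x)|\,dx\lesssim M^{-\frac12+\psi(\eta)},\qquad \max_x\sum_\nu|S(\nu,x)|\lesssim M^{\frac12+\psi(\eta)} .
\end{equation}
\end{theorem}

The existence of a power saving for the trigonometric system is due to Malykhin \cite{Mal3}. We need both bounds in \eqref{twosided} and an explicit $\psi$, so we give a full proof. It combines the concentration and interpolation idea of \cite{AW} with a modulus that has many prime factors, as in \cite{DL}.

For a matrix $A$, let $\|A\|_*$ be the largest $\ell^1$-norm of a row or column. This norm is submultiplicative. It is unchanged by permuting rows or columns and by tensoring with an identity matrix.

\begin{lemma}\label{kronecker}
Let $U_1,\dots,U_r$ be unitary matrices of size at most $P$ with $U_j^4=I$, and let $U=U_1\otimes\cdots\otimes U_r$ have size $Q$. For $0<\theta\leq1$ we can write $U=R+E$ with
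\begin{equation}
 \rank R\leq2Qe^{-\theta^2r/18},\qquad\|E\|_*\leq(25\sqrt P/\theta)^{\theta r}.
\end{equation}
\end{lemma}
\begin{proof}
Write $U_j=\iu^{K_j}$, where $K_j$ is Hermitian with spectrum in $\{0,1,2,3\}$. Its rows and columns have Euclidean norm at most $3$, so $\|K_j\|_*\leq3\sqrt P$. Put $K=\sum_jI\otimes\cdots\otimes K_j\otimes\cdots\otimes I$. Then $U=\iu^K$ and $\|K\|_*\leq3r\sqrt P$.

A uniformly chosen eigenvalue of $K$, counted with multiplicity, is a sum of $r$ independent random variables with values in $[0,3]$. By Hoeffding's inequality, all but $2Qe^{-\theta^2r/18}$ eigenvalues lie within $\theta r/2$ of the mean. Let $a,\dots,a+D$ be the integers of $[0,3r]$ in this window, so that $D\leq\theta r$. (If there are none, take $E=0$.) Define
\begin{equation}
 E=\iu^a\sum_{j=0}^D\frac{(\iu-1)^j}{j!}\prod_{l=0}^{j-1}\big(K-(a+l)I\big).
\end{equation}
By the binomial theorem, $E=U$ on the eigenspaces of $K$ with eigenvalues $a,\dots,a+D$. This bounds the rank of $R=U-E$. Each factor in the product has norm at most $6r\sqrt P$. With $X=9r\sqrt P$ and $Y=\theta r$, we get
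\[
 \|E\|_*\leq\sum_{j\leq Y}\frac{X^j}{j!}\leq\Big(\frac XY\Big)^{Y}\sum_{j\geq0}\frac{Y^j}{j!}=\Big(\frac{9e\sqrt P}{\theta}\Big)^{\theta r}.\qedhere
\]
\end{proof}

The next lemma passes from a product group to the torus. For $q\geq2$, let $F_q=(q^{-1/2}\ex(uy/q))_{u,y\in\mathbb{Z}_q}$. This matrix is unitary and $F_q^4=I$. We identify $\nu\in\{0,\dots,q^\ell-1\}^d$ with its string of $d\ell$ digits in base $q$.

\begin{lemma}\label{transfer}
Let $Q=q^{d\ell}$, $F=F_q^{\otimes d\ell}$ and $\lambda=3+\log q$. There are trigonometric polynomials $\Lambda_y$, $y\in\mathbb{Z}_q^{d\ell}$, such that
\begin{equation}\label{transfer-eq}
 \ex(\nu\cdot x)=Q^{1/2}\sum_yF_{\nu y}\Lambda_y(x),\qquad\sum_y|\Lambda_y(x)|\leq\lambda^{d\ell},\qquad\|\Lambda_y\|_{L^1(\mathbb{T}^d)}\leq\frac{\lambda^{d\ell}}{Q}.
\end{equation}
\end{lemma}
\begin{proof}
By taking tensor products, it suffices to treat $d=1$. Let $L(x)=q^{-1}\sum_{u=0}^{q-1}\ex(ux)$. For $0\leq u<q$ we have
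\begin{equation}\label{lagrange}
 \ex(ux)=\sum_{y\in\mathbb{Z}_q}\ex(uy/q)L(x-y/q),\qquad\sum_{y\in\mathbb{Z}_q}|L(x-y/q)|\leq\lambda .
\end{equation}
The inequality follows from $|L(x)|\leq\min\{1,(2q\dist(x,\mathbb{Z}))^{-1}\}$. Set $\Lambda_y(x)=\prod_{j=0}^{\ell-1}L(q^jx-y_j/q)$. Applying \eqref{lagrange} to each factor of $\ex(\nu x)=\prod_j\ex(\nu_jq^jx)$ gives the first two assertions. For a $1$-periodic function $h\geq0$ and any $a$,
\[
 \int_0^1|L(x-a)|\,h(qx)\,dx=\frac1q\int_0^1\sum_{i=0}^{q-1}\Big|L\Big(\frac{t+i}{q}-a\Big)\Big|\,h(t)\,dt\leq\frac\lambda q\int_0^1h(t)\,dt .
\]
Using this $\ell$ times gives the third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kernel}]
Let $\eta_m=(36m^2\log m)^{-1}$. If $\eta>\eta_5$, then $\psi(\eta)\geq1/2$ and we take $n=0$. Otherwise let $m\geq5$ be the largest integer with $\eta_m\geq\eta$. Since $\eta>\eta_{m+1}$ and $m+1\leq1/\eta$, we have $12/m\leq24/(m+1)\leq\psi(\eta)$.

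Let $q$ be the product of the first $m$ primes $q_1,\dots,q_m$. These are at most $m^2$, so $m^{m/2}\leq m!\leq q\leq m^{2m}$, and $\lambda\leq m^2$. Choose $\ell$ with $q^{\ell-1}\leq2N<q^\ell$. After multiplying by a fixed exponential, it suffices to decompose $\ex(\nu\cdot x)$ for $\nu\in\{0,\dots,q^\ell-1\}^d$. With $r=md\ell$ and $Q=q^{d\ell}$, we have $Q\eqsim M$ and $m^{r/2}\leq Q\leq m^{2r}$.

The matrix $F$ is the normalized character table of $\mathbb{Z}_q^{d\ell}\cong\prod_i\mathbb{Z}_{q_i}^{d\ell}$. Up to permutations of its rows and columns, it is therefore a Kronecker product of $r$ matrices $F_{q_i}$. Lemma \ref{kronecker} with $P=m^2$ and $\theta=1/m$ gives $F=R+E$, where
\[
 \rank R\leq2Qe^{-r/(18m^2)}\leq2Q^{1-\eta_m},\qquad\lambda^{d\ell}\|E\|_*\leq(25m^4)^{r/m}\leq m^{6r/m}\leq Q^{12/m}.
\]
Insert $F=R+E$ into \eqref{transfer-eq}. The term containing $R$ has the required form. The remainder $S(\nu,x)=Q^{1/2}\sum_yE_{\nu y}\Lambda_y(x)$ satisfies \eqref{twosided}, by the bounds on the row sums and the column sums of $E$ respectively.
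\end{proof}

\section{Upper Bounds for Dictionaries of Ridge Functions}\label{sec-upper}
\subsection{Band-limited ridge functions}
In this subsection and the next we dilate so that $|x|\leq1/4$ on $\Omega$ and $[c_1,c_2]\subset[-1/4,1/4]$. Since $\sigma_k$ is homogeneous, this only changes constants.

Expanding a neuron in plane waves and approximating each of them separately would lose a factor $N^{1/2}$ at frequency $N$. To avoid this we use Theorem \ref{kernel} twice. Its second bound makes the Fourier series of the profile sparse, up to a fixed subspace. Its first bound then handles the plane waves which remain.

\begin{proposition}\label{block}
Let $0<\eta\leq1$ and $1\leq p\leq2$. For every integer $N\geq1$, with $M=N^d$, there is a space $V$ with $\dim V\lesssim M^{1-\eta}$ such that
\begin{equation}\label{block-eq}
 \inf_{v\in V}\|g(\omega\cdot x)-v\|_{L^p(\Omega)}\lesssim N^{\frac12}M^{\frac12-\frac1p+2\psi(\eta)}\|g\|_{L^1(\mathbb{T})}
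\end{equation}
for every $\omega\in S^{d-1}$ and every trigonometric polynomial $g$ of degree at most $N$.
\end{proposition}
\begin{proof}
Assume that $\|g\|_{L^1}=1$. Errors of size $O(M^{-1})$ are then negligible in \eqref{block-eq}.

We first discretize the directions by the interpolation method of \cite{SX}. Cover $S^{d-1}$ by finitely many smooth images of a cube. Divide each cube into subcubes of side $\eqsim N^{-1-\eta}$. On each subcube, interpolate $\omega\mapsto g(\omega\cdot x)$ by a polynomial of degree $J-1$ in the coordinates, at a scaled copy of a fixed unisolvent set. Since $|\hat g|\leq1$, the derivatives of order $J$ of this map are $O(N^{J+1})$. We obtain $O(N^{(d-1)(1+\eta)})$ nodes $\omega_j$, independent of $g$, with
\[
 g(\omega\cdot x)=\sum_jl_j(\omega)g(\omega_j\cdot x)+O(N^{1-\eta J}),\qquad\sum_j|l_j(\omega)|\lesssim1 .
\]
Taking $J\geq(d+1)/\eta$, we see that it suffices to prove \eqref{block-eq} at the nodes.

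Next we treat the profile. Suppose that $2d\eta\leq1$, and apply Theorem \ref{kernel} in dimension one with parameter $2d\eta$. Insert the decomposition into $\hat g(t)=\int_{\mathbb{T}}g(-y)\ex(ty)\,dy$. Since $\psi(2d\eta)\leq\sqrt{2d}\,\psi(\eta)\leq d\psi(\eta)$, the second bound in \eqref{twosided} gives
\begin{equation}\label{profile}
 \hat g(t)=a(t)+w(t),\qquad\sum_{|t|\leq N}|w(t)|\lesssim N^{\frac12}M^{\psi(\eta)},
\end{equation}
where $a$ belongs to a fixed space of sequences of dimension $O(N^{1-2d\eta})$. If $2d\eta>1$, then $N^{1/2}\leq M^\eta\leq M^{\psi(\eta)}$, and \eqref{profile} holds with the zero space. In either case the functions $\sum_ta(t)\ex(t\omega_j\cdot x)$, over all such $a$ and all nodes, span a space $V_1$ with
\[
 \dim V_1\lesssim N^{(d-1)(1+\eta)+1-2d\eta}\leq M^{1-\eta}.
\]

Finally we treat the plane waves. Fix $\chi\in C_c^\infty((-1/2,1/2)^d)$ equal to $1$ on $\Omega$. Expanding $\chi(x)\ex(\xi\cdot x)$ in a Fourier series shows that for $x\in\Omega$, $|\xi|\leq N$ and any fixed $A$,
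\begin{equation}\label{cutoff}
 \ex(\xi\cdot x)=\sum_{|\nu|_\infty\leq2N}\hat\chi(\nu-\xi)\ex(\nu\cdot x)+O(N^{-A}),\qquad\sum_\nu|\hat\chi(\nu-\xi)|\lesssim1 .
\end{equation}
Apply Theorem \ref{kernel} in dimension $d$ with $2N$ in place of $N$, and let $V_2$ be the span of the $u_i$. By \eqref{twosided},
\[
 \|S(\nu,\cdot)\|_{L^p}\leq\|S(\nu,\cdot)\|_{L^1}^{1/p}\,\|S(\nu,\cdot)\|_{L^\infty}^{1-1/p}\lesssim M^{\frac12-\frac1p+\psi(\eta)} .
\]
By \eqref{cutoff}, the distance from $\ex(\xi\cdot x)$ to $V_2$ obeys the same bound whenever $|\xi|\leq N$. Use this for each term of $\sum_tw(t)\ex(t\omega_j\cdot x)$ and apply \eqref{profile}. This proves \eqref{block-eq} with $V=V_1+V_2$.
\end{proof}

\subsection{Kolmogorov $n$-width bounds for $1\leq p<2$}
\begin{theorem}\label{upper}
Let $d\geq2$, $k\geq0$ and $1\leq p<2$. Then $d_n(B_1(\Pk))_{L^p(\Omega)}\lesssim n^{-\alpha}$ for every
\begin{equation}\label{alphastar}
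 \alpha<\alpha^*:=\inf_{0\leq\eta<1}\frac{\max\{\alpha_0,\ \alpha_1-2\psi(\eta)\}}{1-\eta}.
\end{equation}
In particular, the upper bounds in \eqref{main1} and \eqref{main2} hold.
\end{theorem}

The case $k=0$ also covers every sigmoidal activation function of bounded variation, since such a function is an integral of shifted Heaviside functions against a finite measure.

\begin{proof}
It suffices to approximate the neurons. The periodic function $\tau(u)=\sum_{t\neq0}k!(2\pi\iu t)^{-k-1}\ex(tu)$ satisfies $\tau^{(k+1)}=k!(\delta_0-1)$ on $(-1,1)$, so $\sigma_k-\tau$ is a polynomial of degree $k+1$ there. After adding the polynomials of this degree to our space, we need only approximate $\tau(\omega\cdot x+b)$.

Choose a smooth $\varphi\geq0$, supported in $1/4\leq|t|\leq1$, with $\sum_{j\geq0}\varphi(2^{-j}t)=1$ for $|t|\geq1$. Define $g_j$ by $\hat g_j(t)=\varphi(2^{-j}t)\hat\tau(t)$, and let $M_j=2^{jd}$. Then $g_j$ has degree at most $2^j$. By Poisson summation it is the periodization of $2^{-jk}\Phi(2^j\cdot)$ for a fixed Schwartz function $\Phi$. Hence $\tau=\sum_jg_j$ in $L^p(\mathbb{T})$, and
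\begin{equation}\label{gj}
 \|g_j\|_{L^1(\mathbb{T})}\lesssim2^{-j(k+1)},\qquad\|g_j(\omega\cdot x+b)\|_{L^p(\Omega)}\lesssim2^{-j(k+\frac1p)}=M_j^{-\alpha_0}.
\end{equation}

We split the indices into three ranges. By \eqref{cutoff} with $N=\lceil n^{1/d}\rceil$, the sum of the terms with $M_j\leq n$ is within $O(n^{-\alpha_1})$ of a fixed space of trigonometric polynomials of dimension $O(n)$. By \eqref{gj}, the terms with $M_j>n^{\alpha_1/\alpha_0}$ have total norm $O(n^{-\alpha_1})$. Both errors are acceptable, since $\eta=0$ shows that $\alpha^*\leq\alpha_1$.

For each of the remaining $O(\log n)$ indices, define $\eta_j\in(0,1)$ by $M_j^{1-\eta_j}=n$. Fix $\delta>0$. Round $\eta_j$ up to a point $\eta_j'$ of a finite subset of $(0,1]$, depending only on $\delta$, so that $\psi(\eta_j')\leq\psi(\eta_j)+\delta$. Proposition \ref{block} with $N=2^j$ and parameter $\eta_j'$ gives a space $V_j$ of dimension $O(n)$, with constants uniform in $j$. Apply it to $g_j(\cdot+b)$ and use both parts of \eqref{gj} to get
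\[
 \dist(g_j(\omega\cdot x+b),V_j)\lesssim\min\big\{M_j^{-\alpha_0},\,M_j^{-\alpha_1+2\psi(\eta_j)+2\delta}\big\}\leq n^{-\alpha^*+2\delta\alpha_1/\alpha_0}.
\]
The sum of all these spaces has dimension $O(n\log n)$ and gives the error $O(n^{-\alpha^*+2\delta\alpha_1/\alpha_0}\log n)$. Since $\delta$ is arbitrary, the first assertion follows.

It remains to estimate $\alpha^*$. From $(1-\eta)^{-1}\geq1+\eta$ we obtain
\begin{equation}\label{linearized}
 \alpha^*\geq\inf_{0\leq\eta<1}\big(\max\{\alpha_0,\alpha_1-2\psi(\eta)\}+\alpha_0\eta\big).
\end{equation}
Let $s_p=\frac14(\frac1p-\frac12)$, so that $\alpha_1-\alpha_0\geq2s_p$ by \eqref{alpha1}. Define $\eta_p$ by $2\psi(\eta_p)=s_p$. Treating $\eta\leq\eta_p$ and $\eta>\eta_p$ separately gives $\alpha^*\geq\alpha_0+\min\{s_p,\alpha_0\eta_p\}$. As $\alpha_0\geq(k+1)/(2d)$, this proves the upper bound in \eqref{main1}.

Now let $\kappa=k/d\geq2$, so that $\alpha_0\geq\kappa$. By \eqref{linearized}, $\alpha_1-\alpha^*\leq\sup_\eta(2\psi(\eta)-\kappa\eta)$. For $\eta\leq\kappa^{-2}$ we have $\psi(\eta)\leq C\sqrt{\log\kappa}/\kappa$. For $\eta>\kappa^{-2}$ we have
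\[
 2\psi(\eta)-\kappa\eta\leq288\sqrt{\eta(1+2\log\kappa)}-\kappa\eta\leq144^2\,\frac{1+2\log\kappa}{\kappa}.
\]
This proves the upper bound in \eqref{main2}.
\end{proof}

\subsection{Approximation in measure and in $L^p$ for $p\leq1$}
\begin{theorem}\label{measure}
Let $d\geq2$, $0<p\leq1$ and $0<\epsilon\leq1/2$. There is a space $V$ of bounded Borel functions on $[0,1]^d$ with
\begin{equation}
 \dim V\leq(d/\epsilon)^{C\max\{pd,\sqrt{d\log d}\}}
\end{equation}
and the following property. For every Borel probability measure $\mu$ on $[0,1]^d$ and every $f\in B_1(\mathbb{L}^d)$, there is $v\in V$ with
\begin{equation}
 \|f-v\|_{L^p(\mu)}\leq\epsilon\qquad\text{and}\qquad\mu(|f-v|>\epsilon)\leq\epsilon .
\end{equation}
\end{theorem}

Approximation in measure of individual characters goes back to \cite{AW,Mal2}. Without convexity, approximating the dictionary does not suffice. We make the error for each character so small that it can be summed over all terms produced by Maurey's sampling argument \cite{Pisier}. The following lemma does this at every point, on average over a short list of approximants.

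\begin{lemma}\label{characters}
Let $\sqrt{(\log d)/d}\leq p\leq1$ and $q=\max\{2,\lceil1/p\rceil\}$, and let $N=q^\ell\geq2d$. There is a space $W$ of functions on $\mathbb{Z}_N^d$ with $\dim W\leq N^{Cpd}$, and an integer $T$, such that every character $\gamma$ of $\mathbb{Z}_N^d$ has approximants $w_{\gamma,1},\dots,w_{\gamma,T}\in W$ with
\begin{equation}\label{char-eq}
 \frac1T\sum_{t=1}^T|\gamma(z)-w_{\gamma,t}(z)|^p\leq N^{-9}\qquad\text{for all }z\in\mathbb{Z}_N^d .
\end{equation}
\end{lemma}
\begin{proof}
Let $r=d\ell$ and $D=\lceil200pr\rceil$. Since $q\leq d$, we have $p^2r\geq\ell\log d\geq\log N\geq1$. Hence $D\leq201pr$, and
\begin{equation}\label{parameters}
 e^{-pD}\leq N^{-200},\qquad q^D\leq N^{201pd}.
\end{equation}
Describe $z\in\mathbb{Z}_N^d$ by its $r$ digits $z_1,\dots,z_r$ in base $q$. Let $W_0$ be the span of the functions which depend on at most $D$ digits. If $D\leq r$, then
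\[
 \dim W_0\leq\binom rDq^D\leq(erq/D)^D\leq(q/p)^D\leq q^{2D}.
\]
If $D>r$, the bound $\dim W_0\leq q^{2D}$ is trivial.

A character has the form $\gamma(z)=\exp(\iu\sum_j\theta_j(z_j))$ with $|\theta_j|\leq\pi$. For uniformly random $z$ the digits are independent. Put $\Theta=\sum_j(\theta_j(z_j)-\mathbb{E}\theta_j)$, so that $\gamma=\zeta e^{\iu\Theta}$ with $|\zeta|=1$. The Taylor polynomial $w_\gamma=\zeta\sum_{j<D}(\iu\Theta)^j/j!$ lies in $W_0$. Since $|\Theta|\leq2\pi r$,
\begin{equation}\label{taylor}
 |\gamma-w_\gamma|\leq\frac{|\Theta|^D}{D!}\leq\Big(\frac{e|\Theta|}{D}\Big)^D\leq p^{-D}.
\end{equation}
Hoeffding's lemma gives $\mathbb{E}e^{s|\Theta|}\leq2e^{\pi^2rs^2/2}$. For $u>0$, combine this with $|\Theta|^u\leq(u/(es))^ue^{s|\Theta|}$ at $s^2=u/(\pi^2r)$ to get $\mathbb{E}|\Theta|^u\leq2(\pi^2ru/e)^{u/2}$. Taking $u=pD$ and using $e^3\pi^2<200$, we find
\begin{equation}\label{moment}
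 \mathbb{E}|\gamma-w_\gamma|^p\leq2\Big(\frac{e\pi^2pr}{D}\Big)^{pD/2}\leq2e^{-pD}.
\end{equation}

Now choose $T=\lceil2e^{2D}d\log N\rceil$ independent uniform shifts $y_t\in\mathbb{Z}_N^d$, and set $w_{\gamma,t}(z)=\overline{\gamma(y_t)}\,w_\gamma(z+y_t)$. Fix $\gamma$ and $z$. By \eqref{taylor} and \eqref{moment}, the terms in \eqref{char-eq} are independent, lie in $[0,p^{-pD}]$, and have mean at most $2e^{-pD}$. Since $(e/p)^p\leq e$, Hoeffding's inequality shows that their average exceeds $3e^{-pD}$ with probability at most $\exp(-2Te^{-2D})\leq N^{-4d}$. There are $N^{2d}$ pairs $(\gamma,z)$, and $3e^{-pD}\leq N^{-9}$. So some choice of shifts gives \eqref{char-eq} for all of them.

Take $W=\sum_tW_0(\cdot+y_t)$. By \eqref{parameters} and $pd\geq1$, we have $\dim W\leq Tq^{2D}\leq N^{Cpd}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{measure}]
Since $\|\cdot\|_{L^p(\mu)}$ increases with $p$, we may assume that $p\geq\sqrt{(\log d)/d}$. Let $q$ be as in Lemma \ref{characters}, let $K=\lceil8d/\epsilon\rceil$, and let $N$ be the least power of $q$ exceeding $2dK^2$. Then $N\leq(d/\epsilon)^C$. For $x\in[0,1]^d$ put $z(x)=(\lfloor Kx_i\rfloor)_{i\leq d}$. We take $V=\{\mathrm{Re}\,w(z(\cdot)):w\in W\}$, with $W$ from Lemma \ref{characters}.

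Consider $\phi(\omega\cdot x)\in\mathbb{L}^d$. Round $K\omega$ towards zero to obtain $a\in\mathbb{Z}^d$. Then
\[
 |\phi(\omega\cdot x)-\phi(a\cdot z(x)/K^2)|\leq2d/K\leq\epsilon/4 .
\]
As $|a\cdot z(x)|<N/2$, the second term is a function of $a\cdot z(x)$ modulo $N$, and it is bounded by $1$. Expand this function in characters of $\mathbb{Z}_N$. It follows that $\phi(\omega\cdot x)$ is uniformly within $\epsilon/4$ of $G(z(x))$, where $G=\sum_\gamma c_\gamma\gamma$ and $\sum_\gamma|c_\gamma|\leq N$. The set of such $G$ is symmetric, convex and compact. Hence every $f\in B_1(\mathbb{L}^d)$ has an approximant $G$ of the same kind.

Write $G$ as the expectation of a random function $N\zeta\gamma$ with $|\zeta|\leq1$, and average $m=N^6$ independent copies. By Hoeffding's inequality for the real and imaginary parts, the average differs from $G$ by more than $1/N$ somewhere with probability at most $4N^de^{-N^2/8}<1$. So there are characters $\gamma_j$ and numbers $|\zeta_j|\leq1$ with
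\[
 G'=\frac Nm\sum_{j=1}^m\zeta_j\gamma_j,\qquad\sup_x|f(x)-G'(z(x))|\leq\epsilon/2 .
\]

Let $w_t=\frac Nm\sum_j\zeta_jw_{\gamma_j,t}\in W$. By the subadditivity of $|\cdot|^p$ and \eqref{char-eq}, the average over $t$ of $|G'-w_t|^p$ is at most $mN^{-9}=N^{-3}$ at every point. Therefore some $t$ satisfies $\int|G'-w_t|^p(z(x))\,d\mu(x)\leq N^{-3}$. For $v=\mathrm{Re}\,w_t(z(\cdot))$ we conclude that
\[
 \int|f-v|^p\,d\mu\leq(\epsilon/2)^p+N^{-3}\leq\epsilon^p,\qquad\mu(|f-v|>\epsilon)\leq(2/\epsilon)^pN^{-3}\leq\epsilon .
\]
In the first estimate we used $\epsilon^p(1-2^{-p})\geq\epsilon p/2\geq\epsilon/(2d)\geq1/N$.
\end{proof}

\section{Lower Bounds}\label{sec-lower}
\begin{theorem}\label{lower}
Let $d\geq2$, $k\geq0$ and $1\leq p\leq2$. Then
\begin{equation}
 d_n(B_1(\Pk))_{L^p(\Omega)}\gtrsim n^{-\min\left\{\alpha_1,\frac{2(k+1)}{d}\right\}}.
\end{equation}
Moreover, every space which approximates $B_1(\mathbb{L}^d)$ to within $\epsilon$ in $L^1([0,1]^d)$ satisfies \eqref{main4}.
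\end{theorem}

We use the following elementary truncation argument. See \cite{Mal2,Mal3} for more on the widths of orthonormal systems.

\begin{lemma}\label{ons}
Let $f_1,\dots,f_M$ be orthonormal functions of modulus one on a probability space. If each of them is within $1/4$ in $L^1$ of a complex space $V$ of dimension $n$, then $n\geq\sqrt M/8$.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_n$ be an Auerbach basis of $V\subset L^1$, and put $G=\sum_i|v_i|$. Then $\int G=n$, and $|v|\leq\|v\|_{L^1}G$ for all $v\in V$. The set $E=\{G\leq2n\}$ has measure at least $1/2$. If $w_j\in V$ and $\|f_j-w_j\|_{L^1}\leq1/4$, then
\[
 |\langle1_Ew_j,f_j\rangle|\geq1/4,\qquad\|1_Ew_j\|_{L^2}^2\leq2n\|w_j\|_{L^1}^2\leq4n .
\]
So the orthogonal projection $\Pi$ onto $1_EV$ satisfies $\|\Pi f_j\|_{L^2}^2\geq1/(64n)$. Summing over $j$ and using Bessel's inequality gives $M/(64n)\leq n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
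Take a ball $B$ whose closure lies in $\Omega$. Take $\phi\in C_c^\infty(\mathbb{R}^d)$ with integral one and vanishing moments of orders $1,\dots,k$, and let $P_N$ be convolution with $N^d\phi(N\cdot)$. For large $N$, Young's inequality shows that $P_N$ maps $L^p(\Omega)$ to $L^2(B)$ with norm $O(N^{d(1/p-1/2)})$.

For a neuron $h$, the difference $h-P_Nh$ vanishes outside a slab of width $O(1/N)$ and is $O(N^{-k})$ inside it. Applying $P_N$ to an approximating space, and using the lower bound of \cite{SX} in \eqref{l2} on $B$, we get
\[
 n^{-\frac{2k+1}{2d}}\lesssim d_n(\Pk)_{L^2(B)}\lesssim N^{-k-\frac12}+N^{d(\frac1p-\frac12)}\,d_n(\Pk)_{L^p(\Omega)} .
\]
Let $N$ be a large constant multiple of $n^{1/d}$. The first term on the right can then be absorbed, which gives the lower bound $n^{-\alpha_1}$.

Next take a cube of side $s$ in $\Omega$, with normalized measure, and the $N^d$ functions $\ex(\nu\cdot x/s)$, $\nu\in\{1,\dots,N\}^d$. Their real and imaginary parts have variation norm $O(N^{k+1})$ \cite[Section 4]{SX}. By Lemma \ref{ons}, the $n$-width in $L^1$, and hence in $L^p$, is $\gtrsim N^{-k-1}$ whenever $n<N^{d/2}/8$. This gives the lower bound $n^{-2(k+1)/d}$.

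Finally, on $[0,1]^d$ the real and imaginary parts of $\ex(\nu\cdot x)$ lie in $2\pi N\sqrt d\,\mathbb{L}^d$. So Lemma \ref{ons} applies as long as $4\pi N\sqrt d\,\epsilon\leq1/4$, which proves \eqref{main4}.
\end{proof}

\subsection{Lower bounds for spans of neurons}
The proof of \eqref{classical} in \cite{SX} uses fixed neurons with bounded coefficients. We show that its exponent is exact for such methods, even when the coefficients may grow polynomially.

\begin{proposition}\label{neurons}
Let $1\leq p\leq2$ and $A,\delta>0$. For $n$ large and any $h_1,\dots,h_n\in\Pk$, there is $h\in\Pk$ such that
\begin{equation}
 \Big\|h-\sum_{i=1}^na_ih_i\Big\|_{L^p(\Omega)}\gtrsim n^{-(1+\delta)\alpha_0}\qquad\text{whenever }\sum_i|a_i|\leq n^A .
\end{equation}
\end{proposition}
\begin{proof}
After a translation and a dilation, $\Omega$ contains the ball of radius $3$ about the origin. Let $(\omega_i,b_i)$ be the parameters of $h_i$. By comparing volumes, there is $(\omega,b)\in S^{d-1}\times[-1,1]$ at distance at least $\rho\eqsim n^{-1/d}$ from all of the points $\pm(\omega_i,b_i)$. Let $h=\sigma_k(\omega\cdot x+b)$.

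Use as coordinates $t=\omega\cdot x+b$ and the projection $y$ of $x$ onto $\omega^\perp$. Then $h_i=\sigma_k(s_it+u_i\cdot y+\beta_i)$, where $s_i=\omega_i\cdot\omega$, $u_i=\omega_i-s_i\omega$ and $\beta_i=b_i-s_ib$. Since $1-|s_i|\leq|u_i|$, the separation gives $3|u_i|+|\beta_i|\geq\rho$.

Let $N=n^{(1+\delta)/d}$ and $J>k$, and test against $g=\theta^{(J)}(Nt)\chi(y)$. Here $\theta\in C_c^\infty(-1,1)$ has $\theta^{(J-k-1)}(0)=1$, and $\chi$ is a smooth radial function of integral one supported in the unit ball. We have
\[
 |\langle g,h\rangle|=k!\,N^{-k-1},\qquad\|g\|_{L^{p'}}\lesssim N^{\frac1p-1}.
\]
If $|u_i|\leq\rho/8$, then $|\beta_i|\geq5\rho/8$. For large $n$, the neuron $h_i$ is then a polynomial of degree at most $k$ on $\{|t|\leq1/N,~|y|\leq1\}$, and $\langle g,h_i\rangle=0$. If $|u_i|>\rho/8$, we use the distributional identity $\partial_th_i=s_i|u_i|^{-2}u_i\cdot\nabla_yh_i$. Integrating by parts $J$ times in $t$ and then $J$ times in $y$ gives $|\langle g,h_i\rangle|\lesssim(N\rho)^{-J}\lesssim n^{-\delta J/d}$.

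For $J$ large, these terms are negligible even after multiplication by $n^A$. H\"older's inequality now bounds the error from below by a multiple of $N^{-k-1/p}=n^{-(1+\delta)\alpha_0}$.
\end{proof}

\section{Conclusion}
Both the factor $\sqrt n$ between shallow networks and fixed bases, and the exponent $1/d$ in the rate for fixed bases, depend on how the error is measured. For every $1\leq p<2$ there are fixed bases which beat the classical rate by a power of $n$. In $L^1$ they close the gap in the exponent as $k/d\to\infty$. For approximation with high probability, the dimension enters the exponent at most through $\sqrt{d\log d}$.

Several questions remain. Our constant $c_p$ is small, and the exact exponent for fixed $k$ and $d$ is unknown. If Theorem \ref{kernel} held with $\psi(\eta)=C\eta$, the proof of Theorem \ref{upper} would show that it equals $\alpha_1$ once $k/d$ is large. We do not know whether the exponent in \eqref{main3} must grow with $d$ at all. Finally, our results concern approximation only, and it is open whether the coefficients in these bases can be found efficiently from data.

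\end{document}
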